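# The Fundamental Diagram of Closed Road Networks Under Safety Constraints: Role of Network Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated vehicles that keep a safe time headway on a ring road produce a triangular fundamental diagram. We ask what becomes of this diagram on a closed network of single-lane roads, where vehicles turn independently with known probabilities, cannot pass, and use each junction one at a time. No controller can exceed the ring-road triangle cut off at the capacity of the junctions. We design a controller that attains this bound up to an error of order $\varepsilon$ at every density, on every network that has polynomial growth and no rarely used turns. It respects safety, speed, acceleration and jerk constraints, and starts from rest with clear junctions and a little room on each road. Roads of length $O(\varepsilon^{-3}\ln(1/\varepsilon))$ suffice, however many roads there are. We then show that neither condition on the network can be dropped. In particular, for any road length there is a network with the same junctions and turning probabilities as a one-way grid on which every causal controller, even a central one, has nearly zero flow at every density.

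## I. Introduction

The flow that a road system can carry is limited by speed, by safety, and by the space available to store vehicles. Pooladsanj, Savla and Ioannou [1] studied these three limits for automated vehicles on a ring road. They obtained a triangular relation between equilibrium flow and density, and proposed the ring as a step toward networks with bounded space. On a network, a vehicle that waits to turn into a full road blocks everyone behind it, and such blocking can spread and close into gridlock. It is therefore unclear whether a large network has a comparable diagram under any control.

Network-level diagrams underlie much of urban traffic control [2], but they are fragile. Random turning makes evenly spread congestion unstable already on two connected rings [3]. Adaptive signals have been found to help little in heavy congestion [4], [5], and closing congested links trades higher flow against earlier deadlock [6]. Diagrams with a frozen phase arise in min-plus models with deterministic turning [7].

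Existing throughput guarantees address different settings. Max-pressure control assumes unlimited storage [8]. Its capacity-aware version is proved to be work-conserving, while its throughput is assessed by simulation [9]. The guarantees for finite buffers in [10], and for safe ramp metering in [11], concern open networks, where excess traffic can wait outside. Bounds that do not depend on network size are known for queues in series [12] and, up to a constant factor, for packets whose routes are known in advance [13]. In a closed network, vehicles cannot be held outside and no exit removes a fluctuation. If the roads have fixed length and the network is large, random turning is almost always overloading some of them.

In this paper, we determine the best achievable diagram, up to an error that vanishes with the road length uniformly in the size of the network, for a class that includes city grids. The contributions are the following.

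1. On networks with polynomial growth, no rarely used turns and sufficiently long roads, we attain the truncated ring-road diagram up to a small error, including its congested branch. The required road length does not grow with the network.
2. We do so with safe and smooth vehicle trajectories. After a centrally planned start-up, each operation of the controller involves only neighboring roads or a string of full roads.
3. We show that without either network condition, the flow of every causal controller can be arbitrarily small. Thus large-scale geometry can impose a loss that no coordinator can remove.

Section II gives the model. Section III presents the controller and the achievability theorem, and Section IV the impossibility theorem. Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. Basic Notations

A network is a finite directed graph, with loops and parallel edges allowed. Its vertices are *junctions* and its $N$ edges are single-lane *roads*. Road $e$ has length $\ell_e$, and $P=\sum_e\ell_e$. There are $n$ identical vehicles of length $L$, and the density is $\rho=n/P$.

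A vehicle on road $e$ continues to road $f$ with probability $p_{ef}$. The stochastic matrix $p$ is known and irreducible, and $p_{ef}>0$ only if $f$ begins where $e$ ends. Let $\xi_{e,i}$ be the next road of the $i$th vehicle to use $e$. These *turns* are independent. Each is revealed when the vehicle enters $e$, or at time $0$ if it starts there.

Let $\pi=\pi p$ be the positive invariant vector, scaled so that the largest sum of $\pi_e$ over the roads ending at one junction is $1$. Put $\bar\pi=\sum_e\pi_e\ell_e/P\le1$.

### B. Vehicle Model

As in [1], feedback linearization reduces each vehicle to a triple integrator whose input is the jerk. Let $V_f$ be the speed limit, $h>0$ the time headway, $S_0$ the standstill gap, and $d=L+S_0$. We assume $\ell_e>d+hV_f$ throughout.

Positions refer to the rear bumper. The *zone* of a vehicle with speed $v$ is the open stretch of its route, of length $d+hv$, that begins at its position. The constraints are:

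1. **Safety:** zones are pairwise disjoint, and passages through the same junction are at least $h_J$ apart in time, where $h_J\ge h+d/V_f$ is given.
2. **Speed limit:** $0\le v\le V_f$.
3. **Comfort:** $|a|\le a_{\max}$ and $|\dot a|\le j_{\max}$, for given positive bounds.

Along a road, disjointness of zones is the spacing rule of [1]: the gap is at least $S_0+hv$. We call $d,h,h_J,V_f,a_{\max},j_{\max}$ the *vehicle parameters*.

A controller is *admissible* if it is causal and meets these constraints. It may be centralized and randomized. It cannot alter a turn or see one before it is revealed. Its flow up to time $t$ is
$$q(t)=\frac1{Pt}\int_0^t\sum_{i=1}^n v_i(t')\,dt'.$$
We compare this flow with
$$Q(\rho)=\min\Big\{V_f\rho,\ \frac{\bar\pi}{h_J},\ \frac{1-\rho d}{h}\Big\}.\tag{1}$$
For a ring with $h_J=h+d/V_f$, this is the triangle of [1].

### C. Regular Networks

Distinct roads $e,f$ are *neighbors* if $p_{ef}+p_{fe}>0$. Distances between roads are measured in the resulting undirected graph. A network is *$(\alpha,\beta)$-regular*, where $\alpha,\beta>0$, if it has:

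- **(R1) Polynomial growth:** at most $(r+1)^\alpha$ roads lie within distance $r$ of any road.
- **(R2) No rarely used turns:** $\pi_ep_{ef}\ge\beta$ whenever $p_{ef}>0$.

For example, consider a one-way square grid on a torus, where vehicles turn with probability $\theta\in(0,1)$ and otherwise go straight. It has $\pi_e=1/2$ and is $(4,\min\{\theta,1-\theta\}/2)$-regular, whatever its size.

## III. Vehicles on a Regular Network

### A. Controller Design

Fix $0<\varepsilon\le1/2$ and suppose $Q(\rho)>\varepsilon/h_J$. For a small constant $c_0$ and a large constant $C_0$, set
$$\delta=c_0\varepsilon,\qquad M=\lceil C_0\delta^{-2}\ln(1/\delta)\rceil,\qquad K=1000M,$$
$$\lambda=\frac{Q(\rho)-\varepsilon/(2h_J)}{\bar\pi},\qquad \tau=\frac M\lambda,\qquad M_{ef}=\lfloor(1+2\delta)M\pi_ep_{ef}\rfloor .$$

Time is divided into *periods* of length $\tau$. Road $e$ holds a fixed number $s_e$ of vehicles, its *stock*, plus a *surplus* that will stay between $0$ and $K$. The stocks depend on the density and are chosen in Appendix A.

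The initial surplus is $X_e(0)=\lceil2M\pi_e\rceil$. Let $R_{ef}(m)$ count the indices $i\le m$ with $\xi_{e,i}=f$. Once each road $e$ has released $u_e$ vehicles, the surplus of $f$ is
$$Y_f(u)=X_f(0)+\sum_eR_{ef}(u_e)-u_f.\tag{2}$$
We call $f$ *full* if $Y_f(u)=K$.

**Reference process.** Place $X_e(0)$ fictitious tokens on each road $e$. In step $k=0,1,\dots$, every token tosses a fair coin. The tokens on $e$ that toss heads move according to the next entries of $\xi_{e,1},\xi_{e,2},\dots$ not yet used by tokens. The others stay.

Let $X_e(k)$ be the number of tokens on $e$ before step $k$, and $U_e(k)$ the number of entries they have used there. Then $X(k)=Y(U(k))$. The tokens are independent Markov chains with kernel $\bar p=(I+p)/2$. They never block each other, but they ignore the storage limit.

**Release logic.** Each road has a clock $H_e$, initially $0$. It is *ready* if no neighbor has a smaller clock. It is *due* if it is ready and $u_e<U_e(H_e+1)$. The releases of a period are planned in three stages. Within a stage, roads may be handled in any order.

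1. *Ordinary releases.* Each due road $e$ releases vehicles one by one. It stops when it is no longer due, or when its first vehicle is bound for a road $f$ that is full or has already received $M_{ef}$ vehicles from $e$ in this period.
2. *Group releases.* For each road $e_0$ that is still due, let $e_{i+1}$ be the next road of the first vehicle of $e_i$. Stop at the first $i\ge1$ such that $e_i$ is not full or equals an earlier $e_j$. The *group* is $e_0,\dots,e_{i-1}$ if $e_i$ is not full, and $e_j,\dots,e_{i-1}$ otherwise. If no member has yet released in this stage, every member releases one vehicle.
3. *Clock update.* Simultaneously, all ready roads with $u_e\ge U_e(H_e+1)$ increase their clocks by one.

A full road thus makes room by running ahead of the reference process, and the clocks slow its surroundings while it does so.

**Trajectories.** Vehicles pass junctions at speed $V_f$ in assigned time slots. In between they follow Newell's rule [14], with a stop line set back from the junction. All trajectories are smoothed by one common filter. The formulas are in Appendix A.

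### B. The Achievable Diagram

Call an initial configuration *unblocked* if all vehicles are at rest, their zones are disjoint and contain no junction, and each road $e$ holds at most $\ell_e/d-4$ vehicles.

**Theorem 1.**

*(i) On every network, every admissible controller satisfies $\limsup_{t\to\infty}q(t)\le Q(\rho)$ almost surely.*

*(ii) There is a constant $C_*$, depending only on $\alpha$, $\beta$ and the vehicle parameters, with the following property. Let $0<\varepsilon\le1/2$, and let an $(\alpha,\beta)$-regular network satisfy*
$$\min_e\ell_e\ge C_*\,\varepsilon^{-3}\ln(1/\varepsilon).$$
*For every $n$ with $Q(\rho)>\varepsilon/h_J$ and every unblocked initial configuration, the controller above, preceded by an almost surely finite start-up, is admissible and satisfies*
$$\liminf_{t\to\infty}q(t)\ge Q(\rho)-\varepsilon/h_J\quad\text{almost surely}.$$
*Moreover, every road carries a positive long-run flow.*

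*Proof.* See Appendix A. ∎

**Remark 1.** If $Q(\rho)\le\varepsilon/h_J$, standing still already meets the flow bound. Hence (1) is the optimal diagram up to $\varepsilon/h_J$ at all densities. For the grid, take the values $h=1.5$ s, $d=8.5$ m and $V_f=29$ m/s of [1], with $h_J=h+d/V_f$. Then $Q$ is about 1000 vehicles per hour per road at all densities between about 10 and 68 vehicles per km. Our constant $C_*$ is large, and we make no numerical claim for city blocks of ordinary length.

**Remark 2.** A coordinator is used only to choose the parameters and carry out the start-up. Afterwards, vehicles announce their next turn, and each operation involves a road and its neighbors or a string of full roads. Since the order within a stage is arbitrary, it suffices that overlapping operations take turns. Communication is assumed to be instantaneous.

**Remark 3.** Several tools are borrowed. Attaching the turns to the roads follows Diaconis and Fulton [15], and Lemma 2 is related to the least action principle for sandpiles [16]. The clocks form a synchronizer [17]. Lemma 3 is a standard Nash argument [18]. Lemma 4 combines the counting of lattice animals [19] with a multiscale analysis of independent walkers in the spirit of [20].

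## IV. Vehicles on an Irregular Network

One might expect (R1) to be a technical assumption, since (1) does not depend on the large-scale shape of the network. It is not.

**Theorem 2.** *Let $\ell>d+hV_f$ and $0<\varepsilon\le1/2$. There are networks in which all roads have length $\ell$, every junction has two incoming and two outgoing roads, $\pi_e=1/2$ for all $e$, and every admissible controller satisfies*
$$\limsup_{t\to\infty}q(t)\le\varepsilon/h_J\quad\text{almost surely}$$
*for every $n$ and every initial configuration. Such a network can be chosen with either of the following properties:*

*(i) All turning probabilities equal $1/2$, so (R2) holds with $\beta=1/4$, and $\ln N=O(\varepsilon^{-8}(\ell/d)^2)$.*

*(ii) (R1) holds with $\alpha=3$.*

*Proof.* See Appendix B. ∎

**Remark 4.** These networks have the same function $Q$ as the grid. In case (i), many dead-end streets hang from a core of small diameter. At almost any time, the turns in one of these streets have a slight inward bias by chance. That street becomes a bottleneck, and it remains one long enough to slow the whole core. Under (R1) and (R2), such events are too far apart to matter. Without (R1), the road length in Theorem 1(ii) must grow at least like $\sqrt{\ln N}$ in the worst case.

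## V. Conclusion

Under random turning, the ring-road diagram, cut off at junction capacity, can be approached on regular networks of any size with roads of a fixed, sufficiently large length. Without polynomial growth, or with rarely used turns, bounded space can reduce the flow to nearly zero under any admissible control. We have not determined the best dependence of the road length on $\varepsilon$, or whether length of order $\sqrt{\ln N}$ suffices under (R2) alone. Junctions that serve several movements at once, and emergency braking, are outside the model.

## Appendix A: Proof of Theorem 1

The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\alpha$, $\beta$ and the vehicle parameters. We take $\delta\le\varepsilon/2$, and $C_0\ge1$ large enough that $\delta M\beta\ge1$.

### A. The Upper Bound

Disjointness of the zones gives $\sum_i(d+hv_i)\le P$. With the speed limit, this yields the first and third terms of (1).

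Let $u_e(t)$ count the departures from $e$ by time $t$. Conservation of vehicles and the strong law of large numbers give $u_f(t)=\sum_ep_{ef}u_e(t)+o(t)$. Hence every limit point of $u(t)/t$ has the form $\lambda'\pi$. The busiest junction forces $\lambda'\le1/h_J$. The total distance traveled is $\sum_e\ell_eu_e(t)$ up to a bounded error, which gives the second term. This proves (i).

### B. Full Roads Require Many Tokens

**Lemma 1.** *After every single release, group release and clock update:*

*(a) the clocks of neighbors differ by at most one, and $u_e\ge U_e(H_e)$;*

*(b) $0\le Y_e(u)\le K$;*

*(c) if $u_e>U_e(H_e+1)$, then $e$ is full.*

*In one period, road $e$ releases at most $M_e:=(1+3\delta)M\pi_e$ vehicles and receives at most $M_e$.*

*Proof.* Part (a) follows from the clock rule. Only a road that is not full gains surplus, and only a due road loses surplus. After a due road $e$ releases, $u_e\le U_e(H_e+1)$, while $u_f\ge U_f(H_e)$ for every $f$ that feeds $e$. Therefore
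$$Y_e(u)\ge X_e(H_e)-\big(U_e(H_e+1)-U_e(H_e)\big)\ge0,$$
which proves (b). A road that is not due releases only as a full member of a group, and it then receives a vehicle as well. This proves (c).

At most $M_{ef}+1\le(1+3\delta)M\pi_ep_{ef}$ vehicles make a possible turn $e\to f$ in one period. Summing over $f$, or over $e$, gives the last claim. ∎

By (a), a ready road can compute $X_e(H_e)$ from the turns of vehicles already released. The reference process therefore needs no advance information.

A *point* is a pair $z=(e,k)$ with $k\ge0$ an integer, and we write $X(z)=X_e(k)$. The distance between two points is the larger of their road distance and their step difference. Points at distance one are adjacent. The ball $\mathcal B(z,r)$ has at most $C(r+1)^{\alpha+1}$ points.

Let $S$ be a connected set of roads. Let $g$ be a nonnegative integer function on all roads that differs by at most one between neighbors. The set
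$$\{(f,g_f+i):f\in S,\ i=0,1,2\}$$
is a *layer* over $S$ with base $g$. Its *mass* is the sum of $X$ over its points. It is *dense* if its mass is at least $K|S|$.

**Lemma 2.** *In any state covered by Lemma 1, let $\mathcal S_0$ be the set of full roads, and let $\mathcal S_j=\{f:u_f>U_f(H_f+j)\}$ for $j\ge1$. For every $j\ge0$ and every connected component $S$ of $\mathcal S_j$, the layer over $S$ with base $g=H+j$ is dense.*

*Proof.* All roads of $S$ are full, by Lemma 1(c). Put $u'_f=U_f(g_f)$ on $S$ and $u'_f=U_f(g_f+1)$ elsewhere. Then $u\ge u'$ on $S$, and $u\le u'$ on the outside neighbors of $S$. For $j=0$, these two facts are Lemma 1(a) and (c).

The total surplus of $S$ is nonincreasing in the counts on $S$ and nondecreasing in the others. Hence $K|S|\le\sum_{f\in S}Y_f(u')$.

For $f\in S$, every road $e$ that feeds $f$ has $u'_e\le U_e(g_f+2)$. By (2), $Y_f(u')$ is at most $X_f(g_f)$ plus the number of tokens arriving in steps $g_f$ and $g_f+1$. This is at most $X_f(g_f)+X_f(g_f+1)+X_f(g_f+2)$. ∎

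Call $(e,k)$ *bad* if it lies in a dense layer, or if for some $f$ more than $M_{ef}$ tokens make the turn $e\to f$ in step $k$. A point is *marked* if it is within distance one of a bad point. Define
$$W(z)=(1+X(z))\,\mathbf 1\{z\text{ is marked}\},\qquad W(\Gamma)=\sum_{z\in\Gamma}W(z).$$
These weights depend only on the independent tokens.

### C. Marked Points Are Sparse

**Lemma 3.** *Let $\mu=\pi/\sum_e\pi_e$. Then $|\bar p^{\,k}(e,f)-\mu_f|\le Ck^{-1/2}$ for all $k\ge1$.*

*Proof.* Take norms with respect to $\pi$, noting that $\beta\le\pi_e\le1$. For $\psi$ with mean zero, let
$$\mathcal D(\psi)=\tfrac12\sum_{e,f}\pi_ep_{ef}(\psi_e-\psi_f)^2.$$
After a change of sign, $\max\psi=\|\psi\|_\infty$. Sum the increments of $(\psi^+)^2$ along a simple path from a maximizer to a road where $\psi\le0$. By (R2) and the Cauchy–Schwarz inequality, $\|\psi\|_\infty^2\le C\mathcal D(\psi)^{1/2}\|\psi\|_2$. Since $\|\psi\|_2^2\le\|\psi\|_1\|\psi\|_\infty$, we obtain
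$$\|\psi\|_2^6\le C\|\psi\|_1^4\,\mathcal D(\psi).$$

Also, $\|\bar p\psi\|_2^2\le\|\psi\|_2^2-\mathcal D(\psi)/2$ and $\|\bar p\psi\|_1\le\|\psi\|_1$. Thus $y_k=\|\bar p^{\,k}\psi\|_2^2/\|\psi\|_1^2$ satisfies $y_{k+1}\le y_k-cy_k^3$, so $y_k\le Ck^{-1/2}$.

With $\Pi$ the projection onto constants, this gives $\|\bar p^{\,k}-\Pi\|_{1\to2}\le Ck^{-1/4}$. The adjoint has the same form $\mathcal D$ and obeys the same bound. Composing the two gives $\|\bar p^{\,2k}-\Pi\|_{1\to\infty}\le Ck^{-1/2}$. The claim follows, since this norm does not increase with the power. ∎

**Lemma 4.** *If $C_0$ is large enough, then almost surely every sufficiently large finite connected set $\Gamma$ that contains a point $(e,0)$ satisfies $W(\Gamma)\le\delta|\Gamma|$.*

*Proof.* Let $\mathcal F_k$ be the history of the tokens before step $k$, and let $r$ range over $1,2,4,\dots$.

*Step 1: scales.* Fix $z=(e,k)$. Let $\mathsf A_r$ be the event that a dense layer within distance one of $z$ has mass in $[rK,2rK)$. In $\mathsf A_1$, include also the event that a limit $M_{e'f}$ is exceeded within distance one of $z$. The layers in question have $|S|<2r$, so they lie in $\mathcal B(z,3r)$. If $X(z)\ge K$, then $z$ itself lies in a dense layer of mass at least $X(z)$. Hence, whenever $z$ is marked, some $\mathsf A_r$ occurs with $W(z)\le2rK$.

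Put
$$k_r=\max\{0,\ r\lfloor k/r\rfloor-4r\},\qquad \delta_r=\tfrac\delta2(1+r^{-1/8}).$$
Let $\mathsf G_r$ be the event that
$$\mathbb E[X_f(k')\mid\mathcal F_{k_r}]\le(1+\delta_r)\,2M\pi_f\quad\text{for all }(f,k')\in\mathcal B(z,3r).$$
Since $X_f(0)\le(1+\delta/2)2M\pi_f$ and $\pi$ is invariant, $\mathsf G_r$ is certain when $k_r=0$. In particular, it is certain for large $r$. Define
$$\mathsf E_r(z)=(\mathsf A_r\cap\mathsf G_r)\cup(\mathsf G_r^c\cap\mathsf G_{2r}).$$
If $\mathsf A_r$ occurs, then $\mathsf E_{r'}(z)$ occurs for some $r'\ge r$. Therefore
$$W(z)\le\sum_r2rK\,\mathbf 1\{\mathsf E_r(z)\}.\tag{3}$$

*Step 2: one event.* We claim that
$$\mathbb P(\mathsf E_r(z)\mid\mathcal F_{k_{2r}})\le\theta_r:=Cr^{\alpha+1}\exp(-c\delta^2Mr^{1/4}).\tag{4}$$

First condition on $\mathcal F_{k_r}$ and assume $\mathsf G_r$. The number of tokens making a given turn $e'\to f$ near $z$ is a sum of independent indicators with mean at most $(1+\delta)M\pi_{e'}p_{e'f}$. It exceeds $M_{e'f}$ with probability at most $e^{-c\delta^2M}$.

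Next fix a layer in $\mathcal B(z,3r)$, and let $\nu$ count the visits of one token to it. Along the path $(f,k')$ of the token, $k'-g_f$ never decreases, and it increases by one at every toss of tails. Thus $\nu$ is at most the number of tosses needed, from the first visit on, to see three tails. It follows that
$$\mathbb E(4/3)^\nu\le1+7\,\mathbb P(\nu\ge1)\le e^{7\mathbb E\nu}.$$
The expected mass is at most $9M|S|$. By independence, for $y\ge K|S|$,
$$\mathbb P(\text{mass}\ge y)\le(3/4)^ye^{63M|S|}\le e^{-y/5}.$$
Degrees are bounded by (R1), so at most $C^i$ layers with $|S|=i$ come within distance one of $z$. Their total contribution to $\mathsf A_r$ is at most $\sum_iC^ie^{-K\max\{i,r\}/5}\le e^{-Kr/10}$.

Now condition on $\mathcal F_{k_{2r}}$ and assume $\mathsf G_{2r}$. We may suppose $k_r>0$, so $k'-k_r\ge r$ throughout $\mathcal B(z,3r)$. Each expectation in $\mathsf G_r$ is a sum over tokens of the independent terms
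$$\bar p^{\,k'-k_r}(\text{position before step }k_r,\ f).$$
Its mean is at most $(1+\delta_{2r})2M\pi_f$. By Lemma 3, each term $\omega$ is within $Cr^{-1/2}$ of $\mu_f$, so $(\omega-\mu_f)^2\le Cr^{-1/2}(\omega+\mu_f)$. The variance of the sum is therefore at most $CMr^{-1/2}$.

Failure of $\mathsf G_r$ requires a deviation of at least $c\delta Mr^{-1/8}$ in one of these sums. Bernstein's inequality bounds its probability by $\exp(-c\delta^2Mr^{1/4})$. A union bound over the ball proves (4).

*Step 3: separated events.* Given $\mathcal F_{k_{2r}}$, the event $\mathsf E_r(z)$ depends only on the tokens that are then within distance $16r$ of $e$. It is also $\mathcal F_{k+3r}$-measurable.

Take $j$ points at mutual distances greater than $32r$. At least $j/7$ of them share the value of $\lfloor k/(2r)\rfloor$ modulo $7$. Among these, points with the same value of $\lfloor k/(2r)\rfloor$ have the same $k_{2r}$ and involve disjoint sets of tokens. Their events are therefore conditionally independent. The events with smaller values are $\mathcal F_{k_{2r}}$-measurable. Successive conditioning shows that all $j$ events occur with probability at most $\theta_r^{j/7}$.

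*Step 4: counting.* Suppose $|\Gamma|=\gamma$ and $W(\Gamma)>\delta\gamma$. By (3), for some $r$ the event $\mathsf E_r$ occurs at more than $\delta\gamma/(4Kr^2)$ points of $\Gamma$. By (R1), we can select $j=\lceil\gamma/\Lambda_r\rceil$ of them at mutual distances greater than $32r$, where $\Lambda_r=CMr^{\alpha+3}/\delta$.

List the selected points along a tour of a spanning tree of $\Gamma$ that starts at a point $(e,0)$. The successive distances $d_1,\dots,d_j$ have sum at most $2\gamma\le2\Lambda_rj$. By the inequality of arithmetic and geometric means, the number of possible lists is at most
$$N\binom{2\gamma+j}{j}\max\prod_{i=1}^jC(1+d_i)^{\alpha+1}\le N(C\Lambda_r^{\alpha+2})^j.$$
For $C_0$ large, depending only on $\alpha$ and $\beta$, we have $C\Lambda_r^{\alpha+2}\theta_r^{1/7}\le\frac12e^{-r^{1/4}}$ for every $r$. Each $j$ arises from at most $\Lambda_r+1$ values of $\gamma$. The sum over $\gamma$ of the probabilities of a violation is thus at most
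$$N\sum_r(\Lambda_r+1)e^{-r^{1/4}}<\infty.$$
The Borel–Cantelli lemma completes the proof. The size $N$ enters only as a factor in this convergent sum. ∎

### D. The Clocks Run at Nearly Full Speed

**Lemma 5.** *Almost surely, the number of vehicles released by road $e$ in the first $m$ periods is at least $(1-\delta-o(1))M\pi_em$ as $m\to\infty$.*

*Proof.* The *task* $z=(e,k)$ occupies the periods in which $e$ is ready with $H_e=k$. These periods are consecutive, because clocks never decrease.

If $z$ is not marked, then by Lemma 2 no road fed by $e$ is full during the task. The vehicles still due also respect the limits $M_{ef}$. The task therefore takes one period.

Consider a period of task $z$ that does not complete it. Then $z$ is marked, and $e$ is still due in stage 2. Just after $e$ is handled, some member $f$ of its group has made a release in this stage. Charge the period to that release.

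Give the $i$th release of $f$ the *label* $(f,k')$, where $U_f(k')<i\le U_f(k'+1)$. At most $X_f(k')$ releases carry this label. We claim that the label of the charged release is joined to $z$ by a path of marked points.

If $f=e$, the label is $z$. Otherwise $f=e_i$ with $e_1,\dots,e_i$ full, and the label is $(f,H_f+j)$ for some $j\ge0$. In that case $f$ belongs to $\mathcal S_0,\dots,\mathcal S_j$. By Lemma 2, all the points
$$(e_1,H_{e_1}),\dots,(e_i,H_{e_i}),\ (f,H_f+1),\dots,(f,H_f+j)$$
are bad. They form a path that starts next to $z$, which proves the claim.

Lemma 4 rules out infinite connected sets of marked points, so every task finishes. For $k\ge1$, task $(e,k)$ starts right after the last of the tasks $(f,k-1)$ finishes, where $f$ is $e$ or a neighbor of $e$. Tracing back, the periods until $H_e$ reaches $k$ are partitioned among $k$ tasks that form a path from step $0$.

Let $\Gamma$ consist of this path and the marked paths to all labels charged by its tasks. Different periods are charged to different releases. Hence both $|\Gamma|$ and the number of periods are at most $k+W(\Gamma)$. For large $k$, Lemma 4 gives $W(\Gamma)\le\delta(k+W(\Gamma))$. The number of periods is therefore at most $k/(1-\delta)$.

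Finally, $u_e\ge U_e(H_e)$, and the ergodic theorem for the tokens gives $U_e(k)/k\to\frac12\mu_e\sum_fX_f(0)\ge M\pi_e$. ∎

### E. Safe and Comfortable Trajectories

Put $d'=(1+\delta)d$ and $h'=(1+\delta)h_J$, so that $h'\ge h+d'/V_f$. By rescaling a fixed bump function, choose a smooth even probability density $\phi$ supported in $[-T_0,T_0]$, with $T_0=O(1/\delta)$ and
$$V_f\|\phi'\|_1\le\min\{a_{\max},\,2\delta d/h^2\},\qquad V_f\|\phi''\|_1\le j_{\max}.\tag{5}$$
Let $Z=V_fT_0+2(d+hV_f)$ and $B_e=\lfloor(\ell_e-2Z)/d'\rfloor$. We choose $C_*$ so that $\ell_e\ge Md/\delta$.

Since $\lambda h_J\le1-\varepsilon/2$, a small $c_0$ and a large $C_0$ give
$$(1+3\delta)Mh'\le\tau,\qquad T_0+Z/V_f\le\tau.\tag{6}$$

*Stocks.* Choose integers $s_e$ with $\sum_e(s_e+X_e(0))=n$ and
$$M_e\Big(\frac{\ell_e}{V_f\tau}+3\Big)\le s_e\le B_e-K-M_e\Big(\frac{B_eh}{\tau}+2\Big).\tag{7}$$
To see that this is possible, note that the two bounds, after rounding, equal
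$$\ell_e\Big(\frac{\lambda\pi_e}{V_f}+O(\delta)\Big)\quad\text{and}\quad \ell_e\Big(\frac{1-h\lambda\pi_e}{d}+O(\delta)\Big).$$
The second exceeds the first by at least $\ell_e(\varepsilon/(2d)-O(\delta))$. By (1) and the definition of $\lambda$, the lower bounds sum to at most $n-P(c\varepsilon-O(\delta))$, and the upper bounds to at least $n+P(c\varepsilon-O(\delta))$. Also, $\sum_eX_e(0)=O(\delta P)$. The stocks therefore exist when $c_0$ is small.

For now, assume that road $e$ starts with $s_e+X_e(0)$ vehicles at rest at the positions $\ell_e-Z,\ \ell_e-Z-d',\dots$. We call this the *standard configuration*.

*Slots.* The releases of period $m\ge1$ are planned at time $(m-1)\tau$. At each junction they receive, in order, the passage times $m\tau,\ m\tau+h',\dots$. By Lemma 1 and (6), these times lie in $[m\tau,(m+1)\tau-h']$. All passages through a junction are thus at least $h'$ apart.

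The plan for period $m$ examines only vehicles among the first $2M_e+1$ that are on $e$ after period $m-2$, or initially if $m\le2$. Since $s_e\ge3M_e$, their turns have been revealed by time $(m-1)\tau$.

Fix a road and drop the index from $\ell_e$ and $B_e$. Let its $i$th vehicle enter at time $t_i^-$, with $t_i^-=-\infty$ for the initial vehicles, and leave at time $t_i^+$. Put $b_i=t_i^+-Z/V_f$. We claim that
$$t_i^+-t_i^-\ge\ell/V_f,\qquad\quad b_{i-B}+Bh\le t_i^-\quad(i>B).\tag{8}$$

Suppose vehicle $i$ enters in period $m$ and leaves in period $m'$. At least $s_e$ vehicles leave ahead of it during periods $m,\dots,m'$. Hence $(m'-m+1)M_e\ge s_e$, and (7) gives $(m'-m-1)\tau\ge\ell/V_f$. This is the first inequality.

If $i>B$, vehicle $i$ is not an initial vehicle. By the end of period $m$, at least $i-s_e-K$ vehicles have left. If vehicle $i-B$ left in period $m''$, then $(m-m''+1)M_e\ge B-s_e-K$. Now (7) gives $(m-m''-1)\tau\ge Bh$, which implies the second inequality.

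*Unsmoothed motion.* Define
$$\tilde x_i(t)=\min\Big\{V_f(t-t_i^-),\ \min_{0\le j<i}\big[\ell-Z-jd'+V_f(t-b_{i-j}-jh)^+\big]\Big\}.$$
This function has slopes in $[0,V_f]$. Successive entries, and successive exits, are at least $h+d'/V_f$ apart. A term-by-term comparison therefore gives
$$\tilde x_{i+1}(t+h)+d'\le\tilde x_i(t)\quad\text{for all }t.\tag{9}$$

For $t\ge b_i$, the term $j=0$ is the smallest, by the spacing of exits and the first part of (8). For $t\le t_i^-+Z/V_f$, the term $V_f(t-t_i^-)$ is the smallest. Indeed, the terms with $j\le B$ are at least $Z$, and those with $j>B$ are at least
$$\ell-Z-Bd'+V_f(t-b_{i-B}-Bh)\ge V_f(t-t_i^-).$$
So each vehicle moves at speed $V_f$ within distance $Z$ of a junction and passes in its slot. The pieces join into one trajectory $\tilde x$ along its route.

*Smoothing.* The vehicle follows $x=\phi*\tilde x$. The speed limit is preserved, and (5) gives the comfort constraints. By (6), $x(t)$ depends only on plans made by time $t$, and the vehicles start at rest. Since $\phi$ is even, $x=\tilde x$ within distance $2(d+hV_f)$ of every junction.

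If a zone contains a junction, any vehicle whose zone could meet it is within this distance. The signed distances of two such vehicles from the junction differ by at least $V_fh'\ge d+hV_f$, so their zones are disjoint.

For consecutive vehicles on one road, convolution preserves (9). Together with (5), this gives
$$x_{i+1}(t)+hv_{i+1}(t)\le x_{i+1}(t+h)+\delta d\le x_i(t)-d.$$
The controller is thus admissible. By Lemma 5, road $e$ has long-run flow at least $(1-\delta)\lambda\pi_e>0$, and
$$\liminf_{t\to\infty}q(t)\ge(1-\delta)\lambda\bar\pi\ge Q(\rho)-\varepsilon/h_J.$$

### F. Start-Up

It remains to reach the standard configuration from an unblocked one. Call $s_e+X_e(0)$ the *target* of road $e$. It is at most $B_e\le\ell_e/d-4$.

We move one vehicle at a time, from rest to rest, slowly enough to meet all constraints. Fix $d''\in(d,d']$ sufficiently close to $d$. Before a vehicle enters a road, advance the vehicles on that road, starting from the front, only as far as is needed to put the $j$th from the back at or beyond position $(j+1)d''$. The newcomer stops at $d''$. The four spare places on each road leave room for this in the procedure below.

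While some road is above its target, let it release a vehicle. If the receiving road is then above its target, let that road release next, and so on. By irreducibility, this chain almost surely ends at a road that was below its target. After finitely many chains, all targets are met.

Now release a vehicle from any road $e_0$, and always let the receiving road release next. Almost surely, there comes a time when $e_0$ is the receiver and every vehicle has passed a junction. Stop then. All targets are met, and on each road the $j$th vehicle from the back stands at $jd''$. This is behind its standard position, so the vehicles can advance to the standard configuration.

These decisions use only turns already executed. The remaining turns are therefore still independent with their original laws. A finite start-up does not affect long-run averages, and (ii) follows. ∎

## Appendix B: Proof of Theorem 2

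A road holds at most $B=\lfloor\ell/d\rfloor+1$ vehicles. Divide time into half-open blocks of length $Th_J$, for an integer $T$ chosen below. In a block, each junction is passed at most $T$ times.

Condition on the history before a block. On each road, at most $B$ turns are revealed but not yet executed. The later ones, which we call *new*, are independent of this history.

Both networks below have a doubly stochastic matrix $p$, so $\pi_e=1/2$. By the proof of Theorem 1(i), all roads have the same asymptotic flow. By the strong law for bounded martingale differences, it suffices to bound by $\varepsilon T$ the conditional expectation of the vehicle count in a block, averaged over a fixed set of roads.

### A. Part (i)

Set
$$A=\lceil21/\varepsilon\rceil,\qquad k=64A^4B,\qquad D=k^2,\qquad T=A^2BD,\qquad b=A/k.$$

*Construction.* Start with the binary de Bruijn graph. Its *core roads* are the words $w_1\cdots w_D$, running from junction $w_1\cdots w_{D-1}$ to junction $w_2\cdots w_D$. Call a word *special* if it ends with a one followed by $D/2-1$ zeros. There are $2^{D/2}$ special words. Along any directed path they are at least $D/2$ steps apart.

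Replace each special road by two roads in series that meet at a new junction $y_0$. Attach a dead-end street to $y_0$. It has junctions $y_1,\dots,y_k$, one road in each direction between $y_{i-1}$ and $y_i$, and a loop at $y_k$.

Give every road length $\ell$ and every turn probability $1/2$. Then $N\le(2k+3)2^D$, as required. Let $I_e$ count the vehicles that enter core road $e$ at its beginning during the block, and let $\bar I$ be the average of $I_e$ over the core.

*Some street is a bottleneck.* For $i<k$, call the turn from $y_i$ toward $y_{i+1}$ *inward*. Call a street *biased* if, on each of the $2k$ roads ending at $y_0,\dots,y_{k-1}$ and for every $m\le T$, the first $m$ new turns include at least $(\frac12+b)m-\sqrt T$ inward ones.

If inward turns had probability $\frac12+b$, one road would meet this condition with probability at least $3/4$, by Kolmogorov's inequality. The likelihood ratio has second moment $(1+4b^2)^T$ under the fair law. By the Cauchy–Schwarz inequality, the true probability is at least $\frac12e^{-4b^2T}$.

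The streets are thus biased independently, each with probability at least $4^{-k}e^{-8kb^2T}=4^{-k}e^{-D/8}$. The probability that none is biased is at most
$$\exp\big(-2^{D/2}4^{-k}e^{-D/8}\big)\le e^{-D}.$$

Consider a biased street on core road $e$. Let $n_i^+$ and $n_i^-$ count the inward turns and the other turns executed at $y_i$ in the block, and put $n_{-1}^+=I_e$. Allowing for the turns revealed earlier, the bias gives
$$n_i^+\ge(1+2b)n_i^--4(B+\sqrt T).$$
Bounded storage gives $n_i^-\ge n_{i-1}^+-(2k+2)B$. With $R=12kB+4\sqrt T$, we obtain
$$n_i^+\ge(1+2b)n_{i-1}^+-R\qquad(0\le i<k).$$
Since $n_{k-1}^+\le T$, iteration yields
$$I_e\le\frac R{2b}+\frac T{(1+2b)^k}\le\frac{9T}A.\tag{10}$$

*The whole core follows.* Let $p_0$ be the turning matrix of the original de Bruijn graph. Among the turns for the end of core road $e$ that are revealed during the block, let $\eta_{ef}$ be the number into $f$ minus half their total. Bounded storage gives
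$$I_f=\sum_{e\to f}\Big(\frac{I_e}2+\eta_{ef}+r_{ef}\Big),\qquad |r_{ef}|\le B+(k+1)B\,\mathbf 1\{e\text{ is special}\}.$$
All entries of $p_0^D$ are equal. Iterating this identity $D$ times therefore gives, for every core road $g$,
$$I_g-\bar I=\sum_f\gamma_f\sum_{e\to f}(\eta_{ef}+r_{ef}),\qquad \gamma_f=\sum_{i=0}^{D-1}p_0^i(f,g).$$

The column $p_0^i(\cdot,g)$ is the law of a backward random walk from $g$ after $i$ steps, and it is uniform on $2^i$ words. Hence $\|\gamma\|_2\le\sum_i2^{-i/2}\le4$ in the Euclidean norm. Any $D$ consecutive roads of this walk include at most two special ones. The terms $r_{ef}$ thus contribute at most $2BD+4(k+1)B$ in absolute value.

The terms $\eta_{ef}$ form a martingale when the turns are taken in the order in which they are revealed. This is where causality is used. A turn on $e$, whose successors are $f$ and $f'$, contributes $\pm(\gamma_f-\gamma_{f'})/2$ with a fair sign. The squared increments sum to at most $T\|\gamma\|_2^2\le16T$. By the exponential martingale inequality, the sum exceeds $8\sqrt{TD}$ in absolute value with probability at most $2e^{-2D}$.

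A union bound shows that, with probability at least $1-2e^{-D}$, every core road $g$ satisfies
$$|I_g-\bar I|\le2BD+4(k+1)B+8\sqrt{TD}\le\frac{11T}A.\tag{11}$$
By (10) and (11), $\bar I\le20T/A$ with probability at least $1-3e^{-D}$. Since always $\bar I\le T$, its conditional expectation is at most $21T/A\le\varepsilon T$.

### B. Part (ii)

Take a ring with $J$ junctions and attach a loop at each. At a junction, a vehicle changes from the ring to the loop, or from the loop to the ring, with probability $1/T$. A ball of radius $r\ge1$ has at most $4r+3\le(r+1)^3$ roads, so (R1) holds with $\alpha=3$.

Call a junction *obstructed* if both of the following hold:

- None of the first $T$ new turns on its loop leads to the ring.
- At least $2B+1$ of the first $\lfloor\varepsilon T/4\rfloor$ new turns on its incoming ring road lead to the loop.

These events are independent across junctions. By the Poisson limit, their probability tends to some $\eta=\eta(\varepsilon,B)>0$ as $T\to\infty$. Choose $J$ with $(1-\eta/2)^J\le\varepsilon/4$. Then choose $T$ so large that this probability is at least $\eta/2$ and $(2J+1)B\le\varepsilon T/4$.

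During the block, the loop of an obstructed junction loses at most $B$ vehicles, so it admits at most $2B$ from the ring. The incoming ring road therefore releases at most $B+\varepsilon T/4$ vehicles. The counts of any two ring roads differ by at most the total storage $2JB$. Thus, with probability at least $1-\varepsilon/4$, every ring road releases at most $\varepsilon T/2$ vehicles. The conditional expectation is less than $\varepsilon T$. ∎
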